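\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\title{\LARGE \bf Perturbed integrator chains with unknown bounds: almost global static stabilization with bounded control signals is possible exactly from order three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

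\begin{abstract}
In this paper, we ask whether a perturbed chain of integrators with unknown uncertainty bounds can be stabilized by a function of the current state alone, with no clock and no adaptive variable. The state is measured exactly and the control direction is known. Like a barrier function, the feedback may have singularities, but the control must be bounded along each trajectory. We prove that one such feedback can practically stabilize almost every initial state, for all values of the bounds, if and only if the chain has length at least three. With $n$ states and $m$ inputs, the condition is $n-m\ge 2$. When it holds, we construct feedbacks which are smooth outside a closed set of dimension $n-1$, the least possible. From every state outside that set they give convergence to the origin itself, exponentially or in finite time, at a rate fixed in advance. They can be tuned so that the control shows no asymptotic overestimation of the uncertainty.
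\end{abstract}

\section{Introduction}
Uncertainty that enters a system through the control channel can be rejected by a control which is large enough and points in the right direction. Sliding mode control is built on this principle. When the output has relative degree $r$, the design reduces to the stabilization of a chain of $r$ integrators whose last equation contains an additive perturbation and an uncertain gain.

If bounds on these two terms are available, static feedbacks solve the problem. Levant \cite{Levant} has obtained finite time convergence at any order by means of homogeneity. Hong \cite{Hong} has given explicit homogeneous feedbacks and Lyapunov functions for the unperturbed chain. Korobov \cite{Korobov} has introduced the controllability function, an implicitly defined Lyapunov function which measures the time to go. Polyakov et al.\ \cite{Polyakov} have used implicit Lyapunov functions for robust finite time and fixed time stabilization.

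If the bounds are not available, the controller has to find the required amplitude by itself. Plestan et al.\ \cite{Plestan} generate the gain by a differential equation, and so do Karafyllis and Krstic \cite{DADS}. Chitour, Harmouche and Laghrouche \cite{CHL} have obtained convergence to a prescribed neighborhood of the origin with a gain made of two parts: a barrier function which retains the state in the neighborhood, and a ramp equal to the time $t$ which brings it there. Barrier functions have been developed further by Obeid et al.\ \cite{Obeid}. Laghrouche et al.\ \cite{LHCOF} let the neighborhood shrink with time and get asymptotic convergence, while Chitour et al.\ \cite{COLF} treat continuous controls and unbounded perturbations. Funnel control \cite{IRS,BIR} relies on a barrier which moves with time. Song et al.\ \cite{Song} reach the origin at a prescribed instant with a gain which blows up at that instant. Barriers that do not depend on time have been used by Wang et al.\ \cite{Wang} to keep a set invariant without a disturbance bound.

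In all these works on unknown bounds, what brings a distant state to the target is a clock or an internal variable. It is observed in \cite{CHL,LHCOF} that state feedback alone cannot give finite time stabilization. For locally bounded feedbacks this is true, since a constant perturbation can cancel the control at any point $(z_1,0,\dots,0)$. Barrier functions, however, are not locally bounded, and these points form a null set. This suggests a question which, to our knowledge, has not been considered: can barrier functions also do the work of the ramp in \cite{CHL}, if a null set of initial states is given up?

In this paper, we show that the answer depends on the order. If the control is required to be bounded along trajectories, it is negative for $r\le2$ and positive for $r\ge3$. In the second case, one static feedback steers almost every initial state to the origin, whatever the bounds. The designer chooses between exponential convergence, arrival at the origin in finite time, and entrance in each neighborhood of the origin within a time independent of the initial state. In contrast with \cite{CHL,LHCOF,COLF}, the time estimates do not involve the unknown bounds. The feedback is smooth along the trajectories and needs no asymptotic gain overestimation. We also treat several inputs, and we prove that the dimension of the singular set cannot be lowered. These are existence results for exact measurements in continuous time. We make no claim about noise or sampling.

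The construction divides the state space, up to a null set, into thin tubes of nominal trajectories. A barrier keeps the state in its tube. Inside the tube, the coordinates on which the input does not act directly determine how far the state has progressed, so that no perturbation can hold it back. Several ingredients are classical. The nominal feedback is Korobov's. The phase along a tube is defined as in the transverse coordinates of \cite{Banaszuk}. The barrier is made strict by the damping of Jurdjevic and Quinn \cite{JQ} and by integration along the flow, as in Massera's converse theorem \cite{Massera}. Tubes around trajectories also underlie patchy feedbacks \cite{Ancona}, and integral sliding modes \cite{UtkinShi} hold the state on a nominal trajectory by means of an integrator. For the almost global point of view, see \cite{Rantzer}.

Section II contains the formulation of the problem, the controller and the proofs. The orders two and three are worked out in Section III, and Section IV concludes.

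\section{Static Controllers for Unknown Bounds}
Let $J_r$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere, and let $e_r=(0,\dots,0,1)^T\in\R^r$. For positive integers $r_1,\dots,r_m$, set $n=r_1+\dots+r_m$, $J=\diag(J_{r_1},\dots,J_{r_m})$ and $B=\diag(e_{r_1},\dots,e_{r_m})\in\R^{n\times m}$. We study the system
\begin{equation}\label{sys}
\dot z=Jz+B\big(\varphi(t)+\gamma(t)u\big),\qquad z\in\R^n,\quad u\in\R^m .
\end{equation}
A \emph{perturbation} is a pair of measurable maps $\varphi:\R_+\to\R^m$ and $\gamma:\R_+\to\R^{m\times m}$ for which there exist positive constants $\bar\varphi,\gamma_m,\gamma_M$ such that, for a.e.\ $t$,
\begin{equation}\label{bounds}
|\varphi(t)|\le\bar\varphi,\qquad \|\gamma(t)\|\le\gamma_M,\qquad \langle v,\gamma(t)v\rangle\ge\gamma_m|v|^2\quad\text{for all } v\in\R^m .
\end{equation}
The controller knows none of these constants. The system of \cite{CHL} is the case $m=1$, $n=r$. The pair $(J,B)$ is controllable and $B^TJ=0$. The states at which the system can rest form the subspace $\ker J$, of codimension $n-m$.

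A \emph{static feedback} is a measurable map $U:\R^n\to\R^m$. Its singular set $\Sing(U)$ is the closed set of points which have no neighborhood where $U$ is essentially bounded. Its Filippov regularization \cite{Filippov} is
\[
\cU(z)=\bigcap_{\rho>0}\ \bigcap_{E\text{ null}}\overline{\operatorname{co}}\ U\big(\{z':|z'-z|<\rho\}\setminus E\big).
\]
This map has a closed graph and convex values. Outside $\Sing(U)$, it is locally bounded and its values are nonempty. It reduces to $U$ on any open set where $U$ is continuous. A \emph{trajectory} is a locally absolutely continuous solution of \eqref{sys} with a locally integrable control such that $u(t)\in\cU(z(t))$ a.e. Trajectories may meet $\Sing(U)$, and they are stopped if they reach the origin.

\begin{definition}\label{def:stab}
Let $\vep>0$. A state $z_0$ is $\vep$-stabilized by $U$ if, for every perturbation, maximal trajectories from $z_0$ exist and each of them has the following two properties. Its control is essentially bounded. It either reaches the origin in finite time, or is defined on $\R_+$ with $|z(t)|<\vep$ for all large $t$.
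\end{definition}

The question of the introduction is answered by the next theorem, in which $\cH^{n-1}$ is the $(n-1)$-dimensional Hausdorff measure.

\begin{theorem}\label{th:iff}
Let $\vep>0$.
\begin{itemize}
\item[$(i)$] There exists a static feedback which $\vep$-stabilizes almost every state if and only if $n-m\ge2$. For a single chain, this condition reads $r\ge3$.
\item[$(ii)$] Every such feedback satisfies $\cH^{n-1}(\Sing(U)\cap\cN)>0$ for each neighborhood $\cN$ of each point $\bar z\in\ker J$ with $|\bar z|>\vep$.
\end{itemize}
\end{theorem}

Sufficiency in Item $(i)$ follows from the stronger Theorem~\ref{th:main} below. The rest is proved in Section~\ref{sec:nec}. Throughout the paper, smooth means $C^\infty$, and $\lambda^M=e^{(\ln\lambda)M}$ for $\lambda>0$ and a square matrix $M$.

\subsection{Static Barrier Function Controller}
We begin with the design parameters.

\begin{definition}\label{def:weights}
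A pair $(\kappa,q)\in\R\times[0,\infty)$ is admissible if all the weights
\[
p_{j,i}=q-(r_j+1-i)\kappa,\qquad 1\le j\le m,\quad 1\le i\le r_j,
\]
are positive. We write $H$ for the diagonal matrix which multiplies the $i$-th coordinate of the $j$-th chain by $p_{j,i}$. The maps $\lambda^H$, $\lambda>0$, are the associated dilations.
\end{definition}

Thus every $q\ge0$ is allowed when $\kappa<0$, and one needs $q>\kappa\max_jr_j$ when $\kappa\ge0$. The controller is assembled from the objects given by the following result.

\begin{proposition}\label{prop:geo}
Assume that $n-m\ge2$. Let $(\kappa,q)$ be admissible and $\eta\in(0,1)$. There exist a continuous positive definite function $V$ on $\R^n$, smooth away from the origin, with $V(\lambda^Hz)=\lambda V(z)$, an open set $\Omega\subset\R^n\setminus\{0\}$ whose complement has Hausdorff dimension $n-1$, and smooth maps $\Lambda,W,\omega:\Omega\to\R_+$ and $u_1:\Omega\to\R^m$ such that:
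\begin{itemize}
\item[$(i)$] $e^{-\eta}V\le\Lambda\le e^{\eta}V$, $\ B^T\nabla\Lambda=0\ $ and $\ \big|\langle\nabla\Lambda,Jz\rangle+\Lambda^{1+\kappa}\big|\le\eta\Lambda^{1+\kappa}$;
\item[$(ii)$] $|u_1|\le\eta\Lambda^q\ $ and $\ \langle\nabla W,Jz+Bu_1\rangle=-V^\kappa\omega$;
\item[$(iii)$] for each connected component $\cT$ of $\Omega$ and all $0<c_1<c_2$, the set $\{z\in\cT: W\le c_2,\ c_1\le V\le c_2\}$ is compact, and $\omega$ has a positive lower bound on $\{z\in\cT:c_1\le W\le c_2\}$.
\end{itemize}
\end{proposition}

\begin{remark}
The geometric condition of \cite{CHL} prescribes the sign of the derivative of a Lyapunov function in the input direction. In Item $(i)$ that derivative vanishes identically. Hence $\Lambda$ decreases whatever the input, as long as the state remains in $\Omega$. The only task of the control is to keep the barrier $W$ bounded.
\end{remark}

Fix a smooth unbounded function $F:\R_+\to\R_+$ which vanishes on $[0,1]$ and is strictly increasing on $[1,\infty)$. On $\Omega$, set
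\[
K=F(W),\qquad b=B^T\nabla W,\qquad \nu=\frac{\eta\Lambda}{2(1+\Lambda)},\qquad \beta=\nu V^\kappa\omega .
\]
The proposed controller is
\begin{equation}\label{ctrl}
U=-\frac{K^2\,b}{\sqrt{K^2|b|^2+\beta^2}}\quad\text{where } W>0,\qquad\qquad U=0\quad\text{where } W<1 .
\end{equation}
By Item $(iii)$, $\beta>0$ wherever $W>0$. The two formulas agree where both apply, so $U$ is smooth on $\Omega$, and $|U|\le K$. We put $U=0$ on the null set $\R^n\setminus\Omega$. Our main result describes the closed loop.

\begin{theorem}\label{th:main}
Under the assumptions of Proposition~\ref{prop:geo}, take any $z_0\in\Omega$ and any perturbation. Let $z:[0,T)\to\Omega$ be the maximal solution in $\Omega$ of \eqref{sys} with $u=U(z)$ and $z(0)=z_0$. Then $z(t)\to0$ as $t\to T$, and $T$ is finite if and only if $\kappa<0$. Moreover, on $[0,T)$,
\begin{equation}\label{decay}
-(1+\eta)\Lambda^{1+\kappa}\le\dot\Lambda\le-(1-\eta)\Lambda^{1+\kappa}
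\end{equation}
and
\begin{equation}\label{peak}
|u(t)|\le K(z(t))\le\max\left(K(z_0),\ \frac{\bar\varphi+\eta\Lambda(z_0)^q}{\min(\gamma_m,1/\eta)}\right).
\end{equation}
In particular, every point of $\Omega$ is $\vep$-stabilized by $U$ for every $\vep>0$.
\end{theorem}

\subsection{Proof of Proposition~\ref{prop:geo}}
Definition~\ref{def:weights} gives
\begin{equation}\label{comm}
JH-HJ=\kappa J,\qquad HB=(q-\kappa)B,\qquad J\lambda^H=\lambda^\kappa\lambda^HJ,\qquad \lambda^HB=\lambda^{q-\kappa}B .
\end{equation}
If $p$ is a weight, then $p+\kappa$ is either a weight or $q$, and therefore $2p+\kappa>0$. For $p=q-\kappa$, this gives $2q-\kappa>0$. We set $\sigma=\frac{\eta}{2}e^{-q\eta}<1$.

We shall use the following standard fact twice. If $-M$ is Hurwitz and $(M,B)$ is controllable, then $MX+XM^T=BB^T$ has a unique solution, and this solution is positive definite.

The matrix $A=J+H$ is triangular with positive diagonal. Its blocks are bidiagonal with ones on the superdiagonal, so $(A,B)$ is controllable. Define $X>0$, $P$ and $S$ by
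\begin{equation}\label{lyap}
AX+XA^T=2BB^T,\qquad P=X^{-1},\qquad S=A-BB^TP .
\end{equation}
Then $SX+XS^T=0$, that is, $PS+S^TP=0$. The matrices $e^{sS}$ thus belong to the compact group $G$ of linear maps which preserve the form $\zeta^TP\zeta$. Let $\Sigma$ be an ellipsoid $\{\zeta^TP\zeta=c_0\}$, with $c_0>0$ so small that $|B^TP\zeta|\le\sigma$ on $\Sigma$.

The first lemma is a version of Korobov's construction \cite{Korobov}. We prove it because we need the first integrals of the closed loop.

\begin{lemma}\label{lem:nom}
Every $z\ne0$ has a unique representation $z=V^H\zeta$ with $V=V(z)>0$ and $\zeta=\zeta(z)\in\Sigma$. Set
\[
\xi=V^S\zeta,\qquad u_0=-V^qB^TP\zeta,\qquad f_0(z)=Jz+Bu_0(z).
\]
Then $(V,\xi)$ is a diffeomorphism from $\R^n\setminus\{0\}$ onto $(0,\infty)\times\Sigma$, and
\[
V(\lambda^Hz)=\lambda V(z),\qquad \xi(\lambda^Hz)=\lambda^S\xi(z).
\]
Along the solutions of $\dot z=f_0(z)$, one has $\dot V=-V^{1+\kappa}$ and $\dot\xi=0$.
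\end{lemma}

\begin{proof}
Let $Y=HX+XH$. By \eqref{comm} and \eqref{lyap}, $AH=HA+\kappa J$ and $JX+XJ^T=2BB^T-Y$. Hence
\begin{align*}
AY+YA^T&=H(AX+XA^T)+(AX+XA^T)H+\kappa(JX+XJ^T)\\
&=2(2q-\kappa)BB^T-\kappa Y .
\end{align*}
The standard fact, applied to $M=A+\frac\kappa2I$, gives $Y>0$. Thus $PH+HP=PYP>0$.

For $z\neq0$, the function $s\mapsto(e^{sH}z)^TP(e^{sH}z)$ therefore has a positive derivative, and it maps $\R$ onto $(0,\infty)$. It follows that $(\lambda,\zeta)\mapsto\lambda^H\zeta$ is a diffeomorphism from $(0,\infty)\times\Sigma$ onto $\R^n\setminus\{0\}$. Since $\lambda^S$ preserves $\Sigma$, the map $(V,\xi)$ is a diffeomorphism too. The two scaling identities follow from the definitions.

By \eqref{comm},
\begin{equation}\label{f0}
f_0(z)=V^\kappa V^H(S-H)\zeta .
\end{equation}
On the other hand, $\dot z=V^H\big(\dot\zeta+(\dot V/V)H\zeta\big)$ along any curve. The vectors $\dot\zeta$ and $S\zeta$ are tangent to $\Sigma$, whereas $H\zeta$ is transverse to it. So $\dot z=f_0(z)$ is equivalent to $\dot V=-V^{1+\kappa}$ and $\dot\zeta=V^\kappa S\zeta$. Finally, $\dot\xi=V^S\big(\dot\zeta+(\dot V/V)S\zeta\big)=0$.
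\end{proof}

We set $V(0)=0$, which makes $V$ continuous, positive definite and proper. The next lemma is the only place where the assumption $n-m\ge2$ is used.

\begin{lemma}\label{lem:Q}
There exists a nonzero quadratic form $Q$ on $\R^n$ which vanishes on $\ker J$ and satisfies $Q\circ e^{sS}=Q$ for all $s\in\R$.
\end{lemma}

\begin{proof}
By uniqueness in \eqref{lyap}, the matrices $P$ and $S$ are block diagonal, and their blocks $P_j,S_j$ depend only on $r_j,\kappa,q$. Write $z^{(j)}$ for the state of the $j$-th chain.

Suppose first that $r_j\ge3$ for some $j$. The map $S_j$ has an invariant subspace of dimension one or two. As $S_j$ is skew-adjoint for $P_j$, the $P_j$-orthogonal complement of that subspace is also invariant, and it is not $\{0\}$. The squared $P_j$-norms of the projections of $z^{(j)}$ on the two subspaces are linearly independent invariant forms. Some nontrivial linear combination of them vanishes on the line $\ker J_{r_j}$, and we take it as $Q$.

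Otherwise, since $\sum_j(r_j-1)\ge2$, there are indices $j\ne k$ with $r_j=r_k=2$. Then $S_j=S_k$, and this matrix has trace zero. The form $Q(z)=\det(z^{(j)},z^{(k)})$ has the required properties.
\end{proof}

Let $\cG=\{\xi\in\Sigma:Q(\xi)\ne0\}$. We now construct $\Lambda$ around each nominal trajectory labelled by a point of $\cG$.

\begin{lemma}\label{lem:clock}
Every $\xi_*\in\cG$ has an open neighborhood $\cO\subset\cG$ such that $\xi^{-1}(\cO)$ carries a smooth function $\Lambda$ satisfying Item $(i)$ of Proposition~\ref{prop:geo}.
\end{lemma}

\begin{proof}
The curve $y(s)=e^{-sS}\xi_*$ lies in the compact set $\{\zeta\in\Sigma:Q(\zeta)=Q(\xi_*)\}$, which does not meet $\ker J$. Hence there is $d>0$ such that $|Jy(s)|\ge d$ for all $s\in\R$. Define
\[
x(s,z)=e^{-sH}z-y(s),\qquad h(s,z)=\langle Jy(s),x(s,z)\rangle .
\]
One has $\partial_sx=-Hx+Jy-BB^TPy$. Using $B^TJ=0$ and \eqref{comm}, we obtain
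\begin{equation}\label{hder}
\begin{gathered}
\partial_sh=|Jy|^2-\langle Jy,Hx\rangle-\langle JSy,x\rangle,\\
B^T\nabla_zh=0,\qquad \langle\nabla_zh,Jz\rangle=e^{\kappa s}\big(|Jy|^2+\langle Jy,Jx\rangle\big).
\end{gathered}
\end{equation}
Let $|\xi(z)-\xi_*|<\rho$ and $s=\ln V(z)+\theta$ with $|\theta|\le1$. Then
\[
x(s,z)=e^{-\theta H}V^{-S}\xi(z)-e^{-\theta S}V^{-S}\xi_* .
\]
Since $V^{-S}$ belongs to the compact group $G$, it follows that
\begin{equation}\label{xsmall}
|x(s,z)|\le C(\rho+|\theta|),
\end{equation}
with $C$ independent of $z$, $\rho$ and $\theta$.

The curve $y$ is bounded and $|Jy|\ge d$. By \eqref{hder} and \eqref{xsmall}, we can thus fix $a\in(0,\eta]$ such that, whenever $\rho\le a$ and $|\theta|\le a$,
\begin{equation}\label{ratio}
\partial_sh\ge\frac{d^2}{2},\qquad 1-\eta\le\frac{|Jy|^2+\langle Jy,Jx\rangle}{\partial_sh}\le1+\eta .
\end{equation}
Next, let $\cO=\{\xi\in\Sigma:|\xi-\xi_*|<\rho\}$. By \eqref{xsmall} with $\theta=0$, we can take $\rho\le a$ so small that $\cO\subset\cG$ and $|h(\ln V(z),z)|<ad^2/2$ on $\xi^{-1}(\cO)$.

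For each $z$ in that set, $h(\cdot,z)$ then has exactly one zero $s(z)$ with $|s(z)-\ln V(z)|<a$. By the implicit function theorem, $s(\cdot)$ is smooth and $\nabla s=-\nabla_zh/\partial_sh$. In view of \eqref{hder} and \eqref{ratio}, the function $\Lambda=e^{s(\cdot)}$ satisfies Item $(i)$.
\end{proof}

We can now define $\Omega$. Removing a point of $\Sigma\cap\ker J$ from $\Sigma$ leaves a manifold which is diffeomorphic to $\R^{n-1}$ and contains $\cG$. We thereby regard $\cG$ as an open subset of $\R^{n-1}$. Consider the closed dyadic cubes of side at most one which are contained in one of the sets $\cO$ of Lemma~\ref{lem:clock}. Those which are maximal for inclusion cover $\cG$, and their interiors $D_1,D_2,\dots$ are pairwise disjoint. Set
\[
\cT_k=\xi^{-1}(D_k),\qquad \Omega=\bigcup_k\cT_k .
\]
The tubes $\cT_k$ are the connected components of $\Omega$. The complement of $\Omega$ consists of the origin, the set $\xi^{-1}(\Sigma\setminus\cG)$ and the sets $\xi^{-1}(\partial D_k)$. The second of these is the image of the quadric cone $\{Q=0\}\setminus\{0\}$ under a diffeomorphism of $\R^n\setminus\{0\}$. The last ones are finite unions of pieces of smooth hypersurfaces. So the complement has Hausdorff dimension $n-1$.

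On each tube we select one function $\Lambda$ given by Lemma~\ref{lem:clock}, and this proves Item $(i)$. The remaining items are obtained tube by tube.

\begin{lemma}\label{lem:barrier}
Each tube $\cT=\xi^{-1}(D)$ carries smooth maps $W,\omega,u_1$ satisfying Items $(ii)$ and $(iii)$ of Proposition~\ref{prop:geo}.
\end{lemma}

\begin{proof}
Let $\chi:D\to\R^{n-1}$ be a diffeomorphism and $w=|\chi|^2$. The sublevel sets of $w$ are compact, and its only critical point is its zero. The function $W_0=w\circ\xi$ is a first integral of $f_0$.

For a smooth function $\psi$, write $\cL\psi=V^{q-\kappa}B^T\nabla\psi$. By \eqref{comm},
\begin{equation}\label{equiv}
\cL(\psi\circ\lambda^H)=(\cL\psi)\circ\lambda^H .
\end{equation}
In particular, $\cL(\ln V)$ is invariant under dilations, hence bounded. Define
\[
u_1=u_0-\sigma V^q\frac{\cL W_0}{1+|\cL W_0|^2},\qquad f=V^{-\kappa}(Jz+Bu_1).
\]
Then $|u_1|\le2\sigma V^q\le\eta\Lambda^q$, and Lemma~\ref{lem:nom} gives
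\begin{equation}\label{damp}
\langle\nabla W_0,f\rangle=-\frac{\sigma|\cL W_0|^2}{1+|\cL W_0|^2}\in[-1,0],\qquad
\langle\nabla\ln V,f\rangle=-1-\frac{\sigma\langle\cL(\ln V),\cL W_0\rangle}{1+|\cL W_0|^2}.
\end{equation}
Along $f$, the function $W_0$ does not increase and $\ln V$ varies at a bounded rate. The sets $\{W_0\le c,\ |\ln V|\le c\}$ are compact subsets of $\cT$, so the flow $\Phi_s$ of $f$ is defined on $\cT$ for all $s\ge0$. Put
\[
W=\int_0^1W_0\circ\Phi_s\,ds,\qquad \omega=W_0-W_0\circ\Phi_1 .
\]
These functions are smooth and nonnegative, and $\langle\nabla W,f\rangle=-\omega$. This proves Item $(ii)$. By \eqref{damp},
\begin{equation}\label{WW0}
W_0-1\le W\le W_0,
\end{equation}
which gives the compactness assertion in Item $(iii)$.

We next show that $\omega>0$ wherever $W_0>0$. Suppose that $\omega(z)=0$. By \eqref{damp}, $B^T\nabla W_0$ vanishes on the arc $\{\Phi_s(z):0\le s\le1\}$. Up to a change of time, this arc is therefore a solution $z(t)$ of $\dot z=f_0(z)$. Differentiating the identity $\langle\nabla W_0,f_0\rangle=0$ with respect to the state, we find that $\mu(t)=\nabla W_0(z(t))$ satisfies
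\[
\dot\mu=-J^T\mu-(Du_0)^TB^T\mu=-J^T\mu,\qquad B^T\mu=0 .
\]
Controllability of $(J,B)$ forces $\mu=0$. As $\xi$ is a submersion, $\xi(z)$ is the critical point of $w$, and $W_0(z)=0$.

It remains to make this positivity uniform along the tube, which is not compact. For $R\in G$, repeat the construction with $W_0^R=w(R\xi)$ on the set $\{R\xi\in D\}$, and denote the results by $f^R$ and $\omega^R$. The field $f^R(z)$ is smooth in $(R,z)$, so $\omega^R(z)$ is continuous in $(R,z)$. By the preceding argument, it is positive where $W_0^R(z)>0$. Since $\xi(\zeta)=\zeta$ on $\Sigma$, the function $\omega^R(\zeta)$ has a positive minimum on the compact set
\[
\mathcal C=\big\{(R,\zeta)\in G\times\Sigma:\ R\zeta\in w^{-1}([c_1,c_2+1])\big\}.
\]
Now let $z=\lambda^H\zeta\in\cT$, with $\zeta\in\Sigma$ and $c_1\le W(z)\le c_2$, and take $R=\lambda^S$. By \eqref{WW0}, $(R,\zeta)\in\mathcal C$. Lemma~\ref{lem:nom} gives $W_0\circ\lambda^H=W_0^R$. Then \eqref{comm}, \eqref{f0} and \eqref{equiv} give $f\circ\lambda^H=\lambda^Hf^R$. Thus $\lambda^H$ conjugates the two flows, and $\omega(z)=\omega^R(\zeta)$. This proves Item $(iii)$ and completes the proof of Proposition~\ref{prop:geo}.
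\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Since $U$ is smooth on $\Omega$ and the perturbation is bounded, the maximal solution exists and is unique. It lies in one component $\cT$ of $\Omega$. As $B^T\nabla\Lambda=0$, one has $\dot\Lambda=\langle\nabla\Lambda,Jz\rangle$, and \eqref{decay} follows from Item $(i)$ of Proposition~\ref{prop:geo}. In particular, $\Lambda$ decreases.

We claim that, for every $g\in(0,\gamma_m]$ and a.e.\ $t\in[0,T)$,
\begin{equation}\label{key}
2g\nu\le1\ \text{ and }\ gK\ge\bar\varphi+\eta\Lambda^q\qquad\Longrightarrow\qquad \dot W\le-\tfrac12V^\kappa\omega .
\end{equation}
Indeed, under these conditions $K>0$, and Item $(ii)$, \eqref{bounds} and \eqref{ctrl} give
\begin{align*}
\dot W&=-V^\kappa\omega+\langle b,\varphi-u_1\rangle+\langle b,\gamma U\rangle\\
&\le-V^\kappa\omega+g\left(K|b|-\frac{K^2|b|^2}{\sqrt{K^2|b|^2+\beta^2}}\right)
\le-V^\kappa\omega+g\beta=-(1-g\nu)V^\kappa\omega .
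\end{align*}
Here we used $x-x^2/\sqrt{x^2+\beta^2}\le x-x^2/(x+\beta)\le\beta$ for $x\ge0$.

Take $g=\min(\gamma_m,1/\eta)$, so that $2g\nu\le1$ everywhere. By \eqref{key}, the locally absolutely continuous function $K(z(t))=F(W(z(t)))$ has a nonpositive derivative at almost every time at which it exceeds $(\bar\varphi+\eta\Lambda(z_0)^q)/g$. This proves \eqref{peak}. Since $F$ tends to infinity, $W$ is bounded along the solution.

We next prove that $\Lambda\to0$ as $t\to T$. If $T=\infty$, this follows from \eqref{decay}. If $T<\infty$ and $\Lambda$ had a positive limit, then Items $(i)$ and $(iii)$ would confine the solution to a compact subset of $\cT$, which contradicts maximality. Hence $V\to0$ and $z(t)\to0$.

For $\kappa<0$, the upper bound in \eqref{decay} excludes $T=\infty$. For $\kappa\ge0$, the lower bound gives $\frac{d}{dt}\ln\Lambda\ge-(1+\eta)\Lambda(z_0)^\kappa$, which excludes $T<\infty$. Finally, $\cU=\{U\}$ on $\Omega$. This solution, completed by $z(T)=0$ when $T<\infty$, is thus the only maximal trajectory from $z_0$. \hfill$\square$

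\begin{remark}\label{rem:after}
For $\kappa\ge0$, the solution stays in $\Omega$ forever and no generalized solution is involved. For $\kappa<0$, the theorem describes the motion up to the arrival time $T$ only. By \eqref{decay}, no solution of \eqref{sys} with values in $\Omega\cup\{0\}$ can leave the origin afterwards. We claim nothing about generalized solutions which move inside the complement of $\Omega$.
\end{remark}

\begin{remark}\label{rem:state}
Inequality \eqref{decay} confines the state to the compact set $\{V\le e^\eta\Lambda(z_0)\}$ without any use of \eqref{bounds}. The proof therefore applies to every maximal solution when $\varphi$ and $\gamma$ also depend continuously on $z$, provided that \eqref{bounds} holds on each compact set of states, with constants depending on the set. An example is a mechanical system $M(x)\ddot x=u+d(t,x,\dot x)$ on $\R^m$. Here $M$ is an unknown continuous positive definite matrix, and $d$ is an unknown continuous force, bounded on bounded sets of states. For $m\ge2$, one static feedback steers almost every state to the origin for all such $M$ and $d$. For $m=1$, Theorem~\ref{th:iff} rules this out with bounded controls.
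\end{remark}

\subsection{Asymptotic bounds for the control and for the convergence time}
The initial state enters \eqref{peak}, but its influence on the gain disappears along the motion.

\begin{proposition}\label{prop:asym}
In the setting of Theorem~\ref{th:main},
\[
\limsup_{t\to T}|u(t)|\le\frac{\bar\varphi}{\gamma_m}\quad\text{if } q>0,\qquad\qquad
\limsup_{t\to T}|u(t)|\le\frac{\bar\varphi+\eta}{\gamma_m}\quad\text{if } q=0 .
\]
\end{proposition}

\begin{proof}
Let $L$ be larger than the announced bound, and define $c_1>1$ by $F(c_1)=L$. Since $\Lambda\to0$, there is $t_1<T$ such that $2\gamma_m\nu\le1$ and $\bar\varphi+\eta\Lambda^q\le\gamma_mL$ on $[t_1,T)$. Recall that $W$ is bounded along the solution. By \eqref{key} with $g=\gamma_m$ and Items $(i)$ and $(iii)$, there is $c>0$ such that $\dot W\le-c\Lambda^\kappa$ at almost every $t\in[t_1,T)$ where $W\ge c_1$. By \eqref{decay},
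\[
(1+\eta)\int_{t_1}^T\Lambda^\kappa\,dt\ \ge\ -\int_{t_1}^T\frac{\dot\Lambda}{\Lambda}\,dt=\infty .
\]
Hence $W\le c_1$ at some time in $[t_1,T)$, and the same differential inequality keeps $W\le c_1$ from then on. So $|u|\le K\le L$ near $T$.
\end{proof}

No controller can improve on $\bar\varphi/\gamma_m$ over an infinite horizon. Indeed, if $\varphi$ is constant and $\gamma=\gamma_mI$, the time average of $u$ along any bounded trajectory tends to $-\varphi/\gamma_m$.

\begin{remark}
The term $K(z_0)$ cannot be removed from \eqref{peak}, since $U$ is not locally bounded by Theorem~\ref{th:iff}. It can be made zero for most initial states. In Lemma~\ref{lem:barrier}, $\chi$ may be multiplied by any positive constant, and the sets $\{W_0\le1\}\subset\{K=0\}$ exhaust the tube as this constant tends to zero. Given a probability density on $\R^n$, one can thus arrange that $K(z_0)=0$ with probability at least $1-\eta$. If $q=0$ and $\gamma_m\le1/\eta$, these states reach the origin with $|u(t)|\le(\bar\varphi+\eta)/\gamma_m$ during the whole motion.
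\end{remark}

The convergence time, unlike the control, obeys bounds in which the perturbation does not appear.

\begin{proposition}\label{prop:time}
In the setting of Theorem~\ref{th:main}, $V(z(t))\le e^{2\eta}V(z(s))$ for $0\le s\le t<T$. In addition:
\begin{itemize}
\item[$(i)$] if $\kappa<0$, then $\displaystyle\frac{\Lambda(z_0)^{|\kappa|}}{(1+\eta)|\kappa|}\le T\le\frac{\Lambda(z_0)^{|\kappa|}}{(1-\eta)|\kappa|}$;
\item[$(ii)$] if $\kappa=0$, then $V(z(t))\le e^{2\eta}e^{-(1-\eta)t}V(z_0)$ for $t\ge0$;
\item[$(iii)$] if $\kappa>0$, then $V(z(t))\le e^{\eta}\big((1-\eta)\kappa t\big)^{-1/\kappa}$ for $t>0$, whatever $z_0\in\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{decay}, the derivative of $\Lambda^{-\kappa}/\kappa$, or that of $-\ln\Lambda$ when $\kappa=0$, lies in $[1-\eta,1+\eta]$. We integrate, and use $\Lambda\to0$ and $e^{-\eta}V\le\Lambda\le e^\eta V$.
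\end{proof}

\subsection{Proof of Theorem~\ref{th:iff}}\label{sec:nec}
If $n-m\ge2$, Theorem~\ref{th:main} with $(\kappa,q)=(0,1)$ provides the required feedback.

Assume now that $n-m\le1$. After reordering the chains, $r_1\in\{1,2\}$ and all the other lengths equal one. Let $\mathcal A=\{z_1>\vep\}$ if $r_1=1$, and $\mathcal A=\{z_1>\vep,\ z_2>0\}$ if $r_1=2$. We show that no point of this open set is $\vep$-stabilized by any static feedback.

Suppose that $z_0\in\mathcal A$ is $\vep$-stabilized. Take a maximal trajectory from $z_0$ for $\varphi=0$ and $\gamma=I$. There is a time $t_*$ such that $z_*=z(t_*)\in\ker J$ and $z_1>\vep$ on $[0,t_*]$. If $r_1=1$, then $J=0$ and we take $t_*=0$. If $r_1=2$, then $\ker J=\{z_2=0\}$ and we take the first zero of $z_2=\dot z_1$, which exists because $z_1$ must go below $\vep$.

The control is essentially bounded. Hence there are times $t_k\to t_*$ such that $u(t_k)\in\cU(z(t_k))$ and $u(t_k)$ converges to some $u_*$. The graph of $\cU$ is closed, so $u_*\in\cU(z_*)$. Consider the perturbation with $\gamma=I$, $\varphi=0$ before $t_*$ and $\varphi=-u_*$ afterwards. It admits a trajectory which follows $z$ until $t_*$ and then rests at $z_*$ forever. This contradicts Definition~\ref{def:stab} and proves Item $(i)$.

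We turn to Item $(ii)$. Let $U$ be a feedback which $\vep$-stabilizes almost every state, and suppose that $Z=\Sing(U)\cap\cN$ satisfies $\cH^{n-1}(Z)=0$. Shrinking $\cN$, we may assume that $|z|>\vep$ on $\cN$. We shall produce a periodic trajectory in $\cN$.

Let $\cP$ be the space of $m$-tuples $v=(v_1,\dots,v_m)$ of real trigonometric polynomials of degree at most $n$, and let $N=\dim\cP$. For $v\in\cP$, let $z_v(t)$ be the sum of $\bar z$ and the vector whose $j$-th block is $(v_j,\dot v_j,\dots,v_j^{(r_j-1)})(t)$. Since $J\bar z=0$,
\[
\dot z_v=Jz_v+B\alpha_v,\qquad \alpha_v=\big(v_1^{(r_1)},\dots,v_m^{(r_m)}\big).
\]
Trigonometric polynomials of degree at most $n$ are the solutions of a linear differential equation of order $2n+1$. The affine map $v\mapsto z_v(0)$ is therefore onto $\R^n$. This has two consequences. First, $z_v(0)$ is $\vep$-stabilized for almost every $v$. Second, the set $E=\{v:z_v(0)\in Z\}$ is affinely isomorphic to $Z\times\R^{N-n}$.

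The product of an $\cH^{s}$-null set with $\R^k$ is $\cH^{s+k}$-null, so $\cH^N(\R\times E)=0$. The elements $v$ whose curve $z_v$ meets $Z$ form the image of $\R\times E$ under the smooth map $(t,v)\mapsto v(\cdot-t)$. They thus form a Lebesgue null subset of $\cP$.

We can now choose $v$ so small that $z_v$ lies in $\cN$, and such that $z_v$ avoids $Z$ and $z_v(0)$ is $\vep$-stabilized. On the compact curve $z_v$, the map $\cU$ is bounded, with a closed graph and nonempty convex values. The element $u(t)$ of least norm in $\cU(z_v(t))$ is then a bounded measurable function of $t$. For the perturbation $\gamma=I$, $\varphi=\alpha_v-u$, the curve $z_v$ is a trajectory on $\R_+$ with $|z_v(t)|>\vep$ for all $t$. This contradiction proves Item $(ii)$. \hfill$\square$

\section{Examples}
We examine a single chain on each side of the threshold. The examples are analytical, and no numerical simulation is reported.

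\subsection{Second order system}
Let $\dot z_1=z_2$ and $\dot z_2=\varphi+\gamma u$. A trajectory which goes from a nonzero state with $z_1z_2\ge0$ to the origin must first meet the axis $z_2=0$ at a nonzero point. As in Section~\ref{sec:nec}, a perturbation can stop it there if its control is bounded.

The other half of the plane can be stabilized. On the quadrant $\{z_1>0,\ z_2<0\}$, set
\[
\theta=-\frac{z_2}{z_1},\qquad u=\theta^3-\frac1\theta .
\]
The closed loop reads
\[
\dot z_1=-\theta z_1,\qquad z_1\dot\theta=z_1\theta^2-\varphi-\gamma\Big(\theta^3-\frac1\theta\Big).
\]
Since $z_1\le z_1(0)$, the derivative $\dot\theta$ is positive for small $\theta$ and negative for large $\theta$, whatever the bounds. So $\theta$ remains in a compact subset of $(0,\infty)$, the control is bounded, and $z$ tends to zero exponentially. The opposite quadrant is symmetric. In this example $z_1$ decreases regardless of the input, as $\Lambda$ does in Theorem~\ref{th:main}.

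\subsection{Third order system}
Take $r=3$ and $(\kappa,q)=(0,1)$, so that $H=I$. Equation \eqref{lyap} gives
\[
P=\begin{pmatrix}16&16&4\\16&20&6\\4&6&3\end{pmatrix},\qquad u_0=-4z_1-6z_2-3z_3 .
\]
Introduce the real coordinate $\ell=4z_1+2z_2+z_3$ and the complex coordinate $\psi=z_1+2z_2+z_3+\mathrm{i}\sqrt3\,(z_1+z_2)$. Then $3z^TPz=\ell^2+8|\psi|^2$, and the nominal system is
\[
\dot\ell=-\ell,\qquad \dot\psi=(-1+\mathrm{i}\sqrt3)\psi .
\]
Its trajectories spiral to the origin on the cones where $|\ell|/|\psi|$ is constant. The $z_1$-axis, where a perturbation could stop the motion, lies on just one of these cones, namely the zero set of
\[
Q=\ell^2-4|\psi|^2 .
\]
Every trajectory outside this cone keeps an angle with the axis which is bounded away from zero. The components of $\Omega$ are bundles of such trajectories, thin enough for Lemma~\ref{lem:clock} to apply. In the plane, a spiral has no room to avoid the axis.

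\section{Conclusions}
We have determined when the clock in the barrier function controller of \cite{CHL} can be dispensed with. A static feedback can practically stabilize almost every state, for all unknown bounds and with a bounded control along each trajectory, exactly when the rest states have codimension at least two. In that case it can also give convergence to the origin, with time estimates independent of the perturbation and no asymptotic overestimation. The price is a singular set of dimension $n-1$, which no such feedback can avoid. The behavior of these controllers under sampling and measurement noise is not addressed here.

\end{document}
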